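# Imitating the Best of K Baselines with Two Runs per Context

Claude

*Autonomous unpublished manuscript*

## Abstract

BC-Max (Marinov, Agarwal and Trofin, 2024) learns to match the best of $K$ baseline policies on each context, provided that all $K$ are run on every training context. We ask what is lost when each context can be run only $m$ times, and determine the minimax regret up to logarithmic factors. Let $z=K\log|\Pi|/N$, where $\Pi$ is the policy class and $N$ is the total number of runs. Running every baseline gives regret $z$. With a single offline batch the rate is $\min\{\sqrt z,\sqrt{K/m}\,z\}$, and it worsens to $\min\{\sqrt z,(K/m)z\}$ if the target policy may break ties arbitrarily. Our main result is that two runs per context and two batches recover the rate $z$, for every horizon and without value function approximation. Neither number can be lowered. The algorithm switches policies in the middle of a trajectory. For learners that run only whole policies, we show that exactly three batches are needed.

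## 1 Introduction

Large systems often come with several existing policies, each good on different inputs. Marinov et al. (2024) combine them with BC-Max, which runs all $K$ baselines on each context and clones the trajectory with the largest return. In their application a context is a program module and a run is a compilation. Comparing runs on the same module cancels the variation between modules.

Such complete comparisons may be unavailable. Logs of different baselines overlap only partly, and a version of a module may live only long enough for a production build and one experimental build. With two runs per context, the best baseline meets a given rival with probability about $1/K^2$. This suggests that the sample complexity should grow by a factor of $K$.

We show that a single update of the data collection policy removes this factor. The table gives the minimax regret in the realizable case, up to logarithmic factors, for $z\le1$ and $\kappa=K/m$.

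| Runs per context | Rounds | Fixed tie-breaking | Arbitrary ties |
|---|---|---|---|
| $m=1$ | any number | $\sqrt z$ | $\sqrt z$ |
| $m\ge2$ | one | $\min\{\sqrt z,\sqrt\kappa\,z\}$ | $\min\{\sqrt z,\kappa z\}$ |
| $m\ge2$ | two or more | $z$ | $z$ |

Our contributions are the following.

- We give an algorithm, SPLICE, with regret $\tilde O(z)$ from two runs per context and two rounds (Theorem 3.4). The bound does not depend on the horizon or on the numbers of states and actions.
- We find the offline rates for every $m$ (Theorem 3.2) and prove a matching lower bound for each entry of the table (Theorem 4.1).
- Marinov et al. iterate BC-Max by adding each learned policy to the baselines. We show that with two runs per context, collecting data through whole policies costs a factor $\sqrt K$ in two rounds and nothing in three (Theorems 5.1 and 5.2).

Misspecification $\epsilon$ adds $O(\epsilon)$ to each upper bound, and no algorithm needs to know $\epsilon$.

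## 2 Setting and Related Work

### 2.1 Problem setting

**Contextual MDP setting.** A context $x\sim D$ determines an initial state, deterministic transitions and a return in $[0,1]$ for each sequence of $H$ actions. The action set is finite. Policies see states only. A *run* reveals a trajectory and its total return. We are given $K\ge2$ deterministic baselines and a finite class $\Pi$ of deterministic policies, and we can evaluate each of them at any state.

**Goal.** Let $V_\pi(x)$ be the return of $\pi$, and $V_i(x)$ that of baseline $i$. We bound the expectation of
$$\mathrm{Reg}(\hat\pi)=\mathbb E_x\big[\max_iV_i(x)-V_{\hat\pi}(x)\big].$$

**Assumption 2.1 (arbitrary ties).** There are $\pi^*\in\Pi$ and a set of *good* contexts, of probability at least $1-\epsilon$, on which $\pi^*$ produces the trajectory of some best baseline.

**Assumption 2.2 (fixed tie-breaking).** Assumption 2.1 holds with the lowest-numbered best baseline.

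Assumption 2.2 is the assumption of Marinov et al. with the argmax made definite. The two assumptions coincide when best trajectories are unique.

**Learning setup.** At the start of each round the learner submits a list of *jobs*, using earlier data and its own randomness. A job consists of at most $m\le K$ policies, which may be history dependent and may share random seeds. Each job receives a fresh context, on which its policies are run without communicating. There are at most $N$ runs in total. We write
$$d=\log_2(2|\Pi|),\qquad z=Kd/N,\qquad\kappa=K/m.$$
In upper bounds we assume $z\le1/6$, since they are trivial otherwise.

**The baseline tree.** On a context $x$, the action prefixes of the baselines form a tree whose leaves are the distinct baseline trajectories. We keep every $\pi\in\Pi$ on this tree. Whenever $\pi$ would leave it, $\pi$ instead plays the action of the lowest-numbered baseline through the current node. This leaves $\pi^*$ unchanged on good contexts, and from now on $\Pi$ denotes the modified class.

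Write $\pi\in v$ if $\pi$ passes through node $v$, and let $c(v)$ count the baselines that do. For weights $q$ on $\Pi$, put $q(v)=\sum_{\pi\in v}q(\pi)$. The *name* of a leaf is the least index of a baseline ending there, and $i_\pi$ is the name of the leaf of $\pi$. The leaf of $\pi^*$ is $a^*$.

The tree is not known in advance. A run that reaches a node can, however, compute which baselines and policies enter each child.

### 2.2 Related work

**Behavior cloning.** Marinov et al. (2024) treat $m=K$. Horizon-free rates for cloning a deterministic expert are due to Foster et al. (2024), and we claim no novelty at $m=K$. Cheng et al. (2020) improve on several baselines by switching policies within an episode, using online updates and learned value functions.

**Several observations per example.** Square-root rates are standard for bandits and for limited advice (Auer et al., 2002; Seldin et al., 2014). The closest precedent for our question is Saad and Blanchard (2021). Under a strongly convex loss, they observe two of $K$ experts per example and compete with the best single expert at rate $\tilde O(\min\{K^2/N,\sqrt{K/N}\})$. Our offline bound with ties has the same form and also uses pairwise tests. Their later work (2023) obtains linear dependence on $K$ by updating after every example. We have no curvature, compete with the best baseline on each context, and update once. Lee et al. (2026) use several actions per context with a realizable model of reward differences. Eldowa and Gaillard (2026) study two-point contextual feedback with Lipschitz losses.

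**Sparse contextual bandits.** Erez et al. (2026) obtain error $\tilde O(\sqrt{sd/N}+z)$ when reward vectors have $\ell_1$-norm at most $s$. Here $s$ can be of order $K$, so their bound gives $\sqrt z$. The last two rounds of our three-round algorithm adapt their method.

**Techniques.** We use variance penalization (Maurer and Pontil, 2009), the performance difference identity (Kakade and Langford, 2002), rollouts with a common prefix (Schulman et al., 2015), a variant of heavy-path decomposition (Sleator and Tarjan, 1983), and weight updates confined to a subset of experts (Freund et al., 1997). The main new ingredients are the pair of sampling schemes in SPLICE and Lemma 3.6, which links them.

## 3 Algorithms and Regret Bounds

We repeatedly use a selection rule that needs a small second moment only at $\pi^*$.

**Lemma 3.1.** Let $X_1,\dots,X_n$ be i.i.d. copies of a random function $X$ on $\Pi$. Suppose that $|X(\pi)|\le1/(2\lambda)$ and that $\mathbb EX(\pi)-\mathbb EV_\pi$ does not depend on $\pi$. Let $\hat\pi$ maximize $T(\pi)=\sum_t\big(X_t(\pi)-\lambda X_t(\pi)^2\big)$. Under Assumption 2.1,
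$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\epsilon+\lambda\,\mathbb EX(\pi^*)^2+\frac d{\lambda n}.$$

*Proof.* Let $\mu(\pi)=\mathbb EX(\pi)$. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, we have $\mathbb Ee^{\lambda(T(\pi)-n\mu(\pi))}\le1$. Summing over $\pi$ and applying Jensen's inequality gives $\mathbb E\max_\pi(T(\pi)-n\mu(\pi))\le d/\lambda$. Hence
$$n\,\mathbb E\mu(\hat\pi)\ge\mathbb ET(\pi^*)-d/\lambda=n\mu(\pi^*)-n\lambda\,\mathbb EX(\pi^*)^2-d/\lambda.$$
Finally, $\mathrm{Reg}(\pi^*)\le\epsilon$. ∎

When $X$ depends on earlier data, we apply the lemma conditionally on those data.

### 3.1 One round

**Algorithm.** Each job runs a uniformly random set $S$ of $m$ baselines. We collect two samples of $n=\lfloor N/(2m)\rfloor$ jobs. A given index lies in $S$ with probability $p_1=m/K$. A given pair does so with probability $p_2=\frac{m(m-1)}{K(K-1)}$, and $p_2\ge1/(2\kappa^2)$ for $m\ge2$.

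A *comparison* $\phi(\pi,\pi')$ is one of the following functions of the context.

- The *cardinal* comparison is $V_\pi-V_{\pi'}$.
- The *ordinal* comparison is $0$ if the two leaves coincide. Otherwise it is $+1$ if the leaf of $\pi$ is better and $-1$ if it is worse, with ties going to the smaller name.

Let $\hat\phi(\pi,\pi')$ be the average of $\phi(\pi,\pi')\mathbf 1\{i_\pi,i_{\pi'}\in S\}/p_2$ over the first sample. The *tournament winner* $\pi_0$ maximizes $\min_{\pi'}\hat\phi(\pi,\pi')$.

With arbitrary ties we output the cardinal winner. With fixed tie-breaking we use the ordinal winner as a control variate on the second sample. When $m=1$, or when $\sqrt z$ is the smaller bound, we use plain importance weighting.

**Theorem 3.2.** One round suffices for expected regret $O(\epsilon+\sqrt z)$ under Assumption 2.1. For $m\ge2$, it suffices for $O(\epsilon+\kappa z)$ under Assumption 2.1 and for $O(\epsilon+\sqrt\kappa\,z)$ under Assumption 2.2.

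**Lemma 3.3.** Let $\phi$ be cardinal under Assumption 2.1, or ordinal under Assumption 2.2. Put $\rho(\pi)=\mathbb E_x|\phi(\pi^*,\pi)|$. Then $\mathbb E\rho(\pi_0)\le8\epsilon+8d/(np_2)$.

*Proof.* On good contexts $\phi(\pi^*,\pi)\ge0$. So each term $Y$ in the average $\hat\phi(\pi^*,\pi)$ satisfies
$$\mathbb EY\ge\rho(\pi)-2\epsilon,\qquad\mathbb EY^2\le\rho(\pi)/p_2,\qquad|Y|\le1/p_2.$$
The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{-p_2Y/2}\le\exp\big(-\frac{p_2}2(\rho(\pi)/2-2\epsilon)\big)$. As in Lemma 3.1, the variable
$$\xi=\max_\pi\big(\rho(\pi)/2-2\epsilon-\hat\phi(\pi^*,\pi)\big)$$
therefore has mean at most $2d/(np_2)$.

We have $\min_\pi\hat\phi(\pi^*,\pi)\ge-2\epsilon-\xi$, so the choice of $\pi_0$ gives $\hat\phi(\pi_0,\pi^*)\ge-2\epsilon-\xi$. By antisymmetry,
$$\rho(\pi_0)/2-2\epsilon-\xi\le\hat\phi(\pi^*,\pi_0)\le2\epsilon+\xi.$$
Thus $\rho(\pi_0)\le8\epsilon+4\xi$. ∎

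*Proof of Theorem 3.2.* Note that $d/(np_1)=O(z)$. Let $X^0(\pi)=V_\pi\mathbf 1\{i_\pi\in S\}/p_1$, whose second moment is at most $1/p_1$. Lemma 3.1 with $\lambda=p_1\sqrt z/2$ gives the first bound.

The cardinal winner has $\mathrm{Reg}(\pi_0)\le\epsilon+\rho(\pi_0)$, so Lemma 3.3 gives the second bound.

For the third, let $\pi_0$ be the ordinal winner and use $X(\pi)=X^0(\pi)-X^0(\pi_0)$ on the second sample. This vanishes when the two leaves coincide, so $\mathbb EX(\pi^*)^2\le2\rho(\pi_0)/p_1$. Lemmas 3.1 and 3.3 with $\lambda=\sqrt{p_1p_2}/2$ bound the expected regret by
$$9\epsilon+\frac{10d}{n\sqrt{p_1p_2}}=O(\epsilon+\sqrt\kappa\,z).\qquad∎$$

### 3.2 Two rounds

The second round will estimate the return of each policy as a sum of $O(\log K)$ local differences. The first round learns weights on $\Pi$ under which, for $\pi^*$, the differences that are hard to sample are almost always zero.

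**Spines and exits.** Set
$$n=\lfloor N/4\rfloor,\qquad L=\lfloor\log_2K\rfloor+1,\qquad J=\lceil\log_2(2n)\rceil+1.$$
The *level* of a node $v$ is $\lfloor\log_2c(v)\rfloor$. A *head* is the root or a node whose level is below that of its parent. A trajectory contains at most one head of each level, hence at most $L$ heads.

The *spine* of a head $v$ consists of $v$ and its descendants of the same level. It is a path, because two children of equal level force their parent to have a higher level. The *exits* of $v$ are the children of spine nodes that lie off the spine, together with the last spine node if it is a leaf. Each exit is a head or a leaf, and every trajectory through $v$ contains exactly one exit of $v$.

Given weights $q$ of total mass at most $2$, we sort the exits into $J$ *buckets*. An exit $w$ is in bucket $0$ if $q(w)\le1/n$, and in bucket $\lceil\log_2(nq(w))\rceil$ otherwise. Order the exits of $v$ by depth and then by action. Let $k(w)$ be the position of $w$ within its bucket, so that $1\le k(w)\le c(v)$. A run descending the spine knows the bucket and position of each exit in time to take it.

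**Algorithm (SPLICE).** Every job in both rounds draws a baseline $i$ and a level $\ell\in\{0,\dots,L-1\}$ uniformly. Both of its runs follow baseline $i$ until they reach a head $v$ of level $\ell$. If there is no such head, the job is *void*. A given head is selected with probability $c(v)/(KL)$, and given $v$, the index $i$ is uniform among the baselines through $v$.

*Round 1.* Submit $n$ jobs of the following form.

1. The first run follows baseline $i$ to its leaf $a$, even if the job is void.
2. The second run switches at $v$ to a uniformly random baseline $j$ through $v$, and ends at a leaf $b$.

Set $I=1$ if the job is not void, $j$ is the name of $b$, and $a$ has a strictly larger return than $b$. Otherwise set $I=0$.

After the round, start from $q_1\equiv1/|\Pi|$ and process the jobs in order:
$$g_t(\pi)=\frac{\mathbf 1\{\pi\in a\}}{n\,q_t(a)}+\frac{I\,q_t(b)}4\left(\frac{\mathbf 1\{\pi\in a\}}{q_t(a)}+\frac{\mathbf 1\{\pi\in v\}}{q_t(v)}\right),$$
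$$q_{t+1}(\pi)=q_t(\pi)\Big(1-\tfrac I2\mathbf 1\{\pi\in b\}\Big)\big(1+g_t(\pi)\big).$$
A term whose indicator vanishes is zero. In words, the losing leaf gives up half of its weight, which is shared between the winning leaf and the whole subtree. The leaf $a$ also receives a bonus of $1/n$.

*Round 2.* Submit $n$ jobs, each of which draws $t\in[n]$ uniformly and uses $q=q_t$.

1. The first run switches at $v$ to a policy through $v$, drawn proportionally to $q$. Call its return $r_1$.
2. The second run chooses an exit $w$ of $v$. With probability $1/2$ it takes the exit of baseline $i$. Otherwise it draws a bucket and a position $k\le K$, each pair having probability $1/(JLk)$, and descends the spine to that exit.
3. At $w$ the second run switches to a policy through $w$, drawn proportionally to $q$. Call its return $r_2$.

Step 2 is possible because $\sum_{k\le K}1/k\le L$. The job is void if no pair is drawn, or if a requested exit or policy does not exist. Given $v$, the exit $w$ is chosen with probability
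$$p(w)=\frac12\left(\frac{c(w)}{c(v)}+\frac1{JL\,k(w)}\right).$$
Set $X\equiv0$ for void jobs, and otherwise
$$X(\pi)=\mathbf 1\{\pi\in w\}\,(r_2-r_1)\,\frac{KL}{c(v)\,p(w)}.$$
Output the policy selected by Lemma 3.1 with $\lambda=1/(KL^3J)$.

**Performance guarantee for SPLICE.**

**Theorem 3.4.** Under Assumption 2.1, SPLICE satisfies
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le28\epsilon+(27+L^3J)\frac{Kd}n=O\big(\epsilon+z\log^3K\log N\big).$$

The proof charges the variance of round 2 to the growth of the weight of $\pi^*$ in round 1. For a first-round job with context $x$ and current weights $q$, define
$$G(q,x)=K\,\mathbb E\big[\min\{1,g(\pi^*)\}\mid q,x\big].$$
Let $u=\epsilon+Kd/n$.

**Lemma 3.5.** Every $q_t$ has total mass at most $2$. For uniform $t\in[n]$ and a fresh context $x$, we have $\mathbb EG(q_t,x)\le u$.

*Proof.* We have $q_{t+1}(\pi)\le q_t(\pi)\big(1-\frac I2\mathbf 1\{\pi\in b\}+g_t(\pi)\big)$ and $\sum_\pi q_t(\pi)g_t(\pi)\le1/n+Iq_t(b)/2$. Each update therefore adds at most $1/n$ to the total mass.

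Let $B$ count the jobs with $I=1$ and $b=a^*$. From $q_{n+1}(\pi^*)\le2$ and $\min\{1,g\}\le\log_2(1+g)$ we obtain
$$\sum_t\min\{1,g_t(\pi^*)\}\le d+B.$$
A job on a good context cannot contribute to $B$. On any other context, it contributes with probability at most $\sum_v\frac{c(v)}{KL}\cdot\frac1{c(v)}\le\frac1K$, where $v$ ranges over the heads on the trajectory of $\pi^*$. Hence $\mathbb EB\le n\epsilon/K$. The context of job $t$ is independent of $q_t$, so taking expectations proves the claim. ∎

Call a leaf *optimal* if its return is $\max_iV_i(x)$. Let $e(v)$ be the fraction of $q(v)$ carried by policies whose leaves are not optimal.

**Lemma 3.6.** Let $x$ be good and write $G=G(q,x)$. Let $v$ range over the heads on the trajectory of $\pi^*$, and let $w_v$ be the exit of $v$ on that trajectory. Then
$$\sum_v\frac{e(v)}{c(v)}\le4LG,\qquad\sum_v\frac{k(w_v)\,e(v)}{c(v)}\le12LG.$$

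*Proof.* Take an optimal leaf $a$ and a non-optimal leaf $b$ below $v$. A first-round job produces $(v,a,b)$ with $I=1$ with probability at least $1/(KLc(v))$. These events are disjoint for different triples, and on each of them $g(\pi^*)\ge q(b)/(4q(v))$.

Let $o(v)\ge1$ be the number of optimal leaves below $v$. Summing over all triples gives
$$\sum_v\frac{o(v)\,e(v)}{c(v)}\le4LG,\tag{1}$$
which proves the first inequality.

When $a=a^*$ we also have $g(\pi^*)\ge q(b)/(4q(a^*))$. Summing over these triples alone gives
$$\sum_v\frac{\sigma(v)}{c(v)}\le LG,\qquad\text{where }\ \sigma(v)=\sum_{\substack{b\text{ below }v\\ b\text{ not optimal}}}\min\Big\{1,\frac{q(b)}{4q(a^*)}\Big\}.\tag{2}$$

Suppose first that $q(a^*)\le1/n$. The first run ends at $a^*$ with probability at least $1/K$, and then the bonus gives $g(\pi^*)\ge1$. So $G\ge1$. The second sum in the lemma is at most $L$ because $k(w_v)\le c(v)$, and the inequality follows.

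Now suppose that $q(a^*)>1/n$. Then $w_v$ is not in bucket $0$, so every exit in its bucket has weight at least $q(w_v)/2\ge q(a^*)/2$. These exits have disjoint subtrees, and at most $o(v)$ of them contain an optimal leaf. Each of the others contributes at least $1/8$ to $\sigma(v)$, by subadditivity of $y\mapsto\min\{1,y\}$. Therefore
$$k(w_v)\le o(v)+8\sigma(v).$$
Multiply by $e(v)/c(v)$, sum over $v$, and use (1), (2) and $e(v)\le1$. ∎

*Proof of Theorem 3.4.* Given round 1, the second-round jobs are i.i.d. Since $c(v)p(w)\ge c(w)/2\ge1/2$ and $L,J\ge2$, we have $|X|\le2KL\le1/(2\lambda)$.

Fix $q$ and $x$, and let $U(v)$ be the $q$-weighted mean return of the policies through $v$. The pair $(v,w)$ is selected with probability $c(v)p(w)/(KL)$. Summing over the heads on the trajectory of $\pi$ and their exits on that trajectory,
$$\mathbb E[X(\pi)\mid q,x]=\sum_{(v,w)}\big(U(w)-U(v)\big)=V_\pi(x)-U(\mathrm{root}).$$
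The last term does not depend on $\pi$, so Lemma 3.1 applies.

The difference $r_2-r_1$ vanishes when both leaves are optimal. Its second moment given $(v,w)$ is thus at most $e(v)+e(w)$. We use $1/p(w)\le2JLk(w)$ for the term $e(v)$, and $1/p(w)\le2c(v)/c(w)$ for the term $e(w)$. This gives
$$\mathbb E[X(\pi^*)^2\mid q,x]\le2KL^2J\sum_v\frac{k(w_v)e(v)}{c(v)}+2KL\sum_v\frac{e(w_v)}{c(w_v)}.$$

On a good context, each $w_v$ is either the next head or the leaf $a^*$, and $e(a^*)=0$. Lemma 3.6 then bounds the right side by
$$24KL^3JG+8KL^2G\le26KL^3JG.$$
On any other context, the second moment is a sum of at most $L$ terms, each at most $2KL$. By Lemma 3.5,
$$\mathbb EX(\pi^*)^2\le26KL^3Ju+2KL^2\epsilon\le27KL^3Ju.$$
Lemma 3.1 now bounds the expected regret by $\epsilon+27u+KL^3Jd/n$. ∎

**Implementation details.** The guarantee is statistical. SPLICE enumerates $\Pi$, using $O((K+|\Pi|)H)$ policy evaluations per job. Its output consults the baselines in order to stay on their tree.

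## 4 Lower bounds

The following instances have $H=1$ and $K$ actions, and baseline $i$ always plays action $i$. The learner may output any policy.

**Theorem 4.1.** Let $K\ge2$, $M\ge1$ and $\zeta=KM/N\le1$. There is a class with $|\Pi|=K^M$ such that every learner has, on some instance with $\epsilon=0$, expected regret at least an absolute constant times

- (a) $\zeta$, for any $m$ and any number of rounds;
- (b) $\sqrt\zeta$, for $m=1$ and any number of rounds;
- (c) $\min\{\sqrt\zeta,\sqrt\kappa\,\zeta\}$, for one round;
- (d) $\min\{\sqrt\zeta,\kappa\zeta\}$, for one round.

In (a)–(c) the best baseline is unique on every context. In (d) Assumption 2.1 holds.

Since $\zeta=\Theta(z/\log K)$, these bounds match the table.

**The construction.** The states are $0,1,\dots,M$. State $0$ has probability $1-\alpha$. There, action $1$ returns $1$ and the other actions return $0$. Each other state has probability $\alpha/M$. The class $\Pi$ consists of all policies that play action $1$ at state $0$.

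A context is a state together with an unseen standard normal variable $Z$, whose distribution function is $\Phi$. Attaching a visible label to each context would not help the learner, since labels can be assigned at random from a set so large that repeats are negligible.

In each case, a state $s\ge1$ has a hidden best action $a_s$, drawn independently across states. Every other action loses at least $\Delta/4$ in expectation, because $\Phi(\Delta)\ge\Phi(\Delta/\sqrt2)\ge1/2+\Delta/4$ for $\Delta\in[0,1]$. We show that the output plays $a_s$ with probability at most $3/4$. The average regret is then at least $\alpha\Delta/16$, which gives each claim.

**Necessity of the factor $K$ and of a second run.**

*Proof of (a) and (b).* This is the standard bandit argument (Auer et al., 2002). Let $a_s$ be uniform, and let action $a$ return $\Phi(Z+\Delta\mathbf 1\{a=a_s\})$.

Fix $s$ and the parameters of the other states. Let $P_a$ be the law of the interaction when $a_s=a$, and let $P_0$ be its law when no action is shifted at $s$. Let $N_a$ count the runs that play $a$ at $s$. The size of a job is fixed before its context is drawn, so
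$$\frac1K\sum_a\mathbb E_0N_a\le\frac{\alpha N}{KM}=\frac\alpha\zeta.$$

Coupling the interactions until $a$ is first played at $s$ gives $\mathrm{TV}(P_0,P_a)\le\mathbb E_0N_a$. For (a), take $\Delta=1$ and $\alpha=\zeta/4$.

If $m=1$, then $\mathrm{KL}(P_0\|P_a)=\Delta^2\mathbb E_0N_a/2$. For (b), take $\alpha=1$ and $\Delta=\sqrt\zeta/2$, and apply Pinsker's and Jensen's inequalities.

In both cases the total variation distance is at most $1/4$ on average over $a$. The success probability is thus at most $1/K+1/4\le3/4$. ∎

**Necessity of a second round.**

*Proof of (c) and (d).* Draw a uniform ordered pair $(a_s,b_s)$ of distinct actions. They return $F(Z+\Delta)$ and $F(Z)$, and all other actions return $0$. Take $F=\Phi$ for (c), and $F(y)=\mathbf 1\{y>0\}$ for (d).

Let $N_1$ and $N_2$ count the jobs at $s$ that play exactly one and both of the two actions, respectively. In a single round, the actions played are independent of the hidden pairs and of the variables $Z$. Hence
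$$\mathbb EN_1\le\frac{2\alpha}\zeta,\qquad\mathbb EN_2\le\frac\alpha M\cdot\frac{N(m-1)}{K(K-1)}\le\frac\alpha{\kappa\zeta}.$$

Condition on the states, the actions played, the unordered pair at $s$ and the parameters of the other states. The two orders of the pair remain equally likely, and the jobs are independent.

A job counted by $N_1$ has KL divergence at most $\Delta^2/2$ between the two orders. A job counted by $N_2$ has total variation distance at most $\theta=\Pr(F(Z+\Delta)\ne F(Z))$. Here $\theta=1$ in (c), and $\theta\le\Delta/2$ in (d). The expected total variation distance between the two orders is therefore at most
$$\frac\Delta2\sqrt{\frac{2\alpha}\zeta}+\frac{\theta\alpha}{\kappa\zeta}.$$

For (c), take $\alpha=\min\{1,\kappa\zeta/4\}$ and $\Delta=\frac14\sqrt{\zeta/\alpha}\le\frac12$. For (d), take $\alpha=1$ and $\Delta=\min\{\sqrt\zeta/4,\kappa\zeta/2\}$. In both cases the display is at most $\sqrt2/8+1/4<1/2$, so the success probability is at most $3/4$. ∎

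## 5 Case study: Reusing learned policies as baselines

In their experiments, Marinov et al. collect new data with the policies learned so far. They do this both with and without forced deviations inside a trajectory. We now quantify what such deviations are worth when $m=2$.

Call a learner *whole-policy* if each of its runs executes a baseline or a member of $\Pi$, chosen before the context is drawn.

**Theorem 5.1.** Let $m=2$. Under Assumption 2.1, a whole-policy learner can achieve expected regret $O(\epsilon+\sqrt K\,z)$ in two rounds and $O(\epsilon+z)$ in three.

*Proof.* Use $n=\lfloor N/6\rfloor$ jobs per round, and put $u=\epsilon+Kd/n$.

*Two rounds.* Let $\pi_0$ be the cardinal tournament winner of round 1. In round 2, run $\pi_0$ with a uniform baseline $j$, and set $X(\pi)=K\mathbf 1\{j=i_\pi\}(V_j-V_{\pi_0})$. By Lemma 3.3,
$$\mathbb EX(\pi^*)^2\le K\,\mathbb E\rho(\pi_0)\le K(8\epsilon+4K^2d/n).$$
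Apply Lemma 3.1 with $\lambda=K^{-3/2}/2$.

*Three rounds.* In round 1, run independent uniform baselines $i,j$, and charge $\pi$ the loss $\mathbf 1\{i=i_\pi,\,V_j>V_i\}$. Let $\pi_0$ minimize the total loss.

The mean loss is $\beta(\pi)/K^2$, where $\beta(\pi)$ is the expected number of baselines that beat $\pi$. In particular $\beta(\pi^*)\le K\epsilon$. A Bernoulli variable $Y$ satisfies $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$, so the argument of Lemma 3.1 gives
$$\mathbb E\beta(\pi_0)\le2\beta(\pi^*)+2K^2d/n\le2Ku.$$
Improvements over $\pi_0$ are thus sparse, and we can proceed as Erez et al. (2026) do.

In round 2, run $\pi_0$ with a uniform baseline $j$, whose leaf is $a$. Starting from the uniform distribution, update probability weights by
$$q_{t+1}(\pi)\propto q_t(\pi)(1+g_t(\pi)),\qquad g_t(\pi)=\frac{\mathbf 1\{j=i_\pi,\ V_j>V_{\pi_0}\}}{1+Kq_t(a)}.$$
Since $q_{n+1}(\pi^*)\le1$ and $y\le\log_2(1+y)\le2y$ on $[0,1]$,
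$$\sum_tg_t(\pi^*)\le d+2\sum_t\langle q_t,g_t\rangle.$$
Moreover $\langle q_t,g_t\rangle\le\mathbf 1\{V_j>V_{\pi_0}\}/K$, which has mean at most $2u/K$. For uniform $t$ and a fresh context it follows that
$$\mathbb E\,\frac{\mathbf 1\{V_{\pi^*}>V_{\pi_0}\}}{1+Kq_t(a^*)}\le5u.\tag{3}$$

In round 3, each job draws $t$ uniformly. It runs $\pi_0$ with either a uniform baseline or a draw from $q_t$, each with probability $1/2$. The second run ends at the leaf $a$ with probability
$$p(a)=\frac12\Big(q_t(a)+\frac{c(a)}K\Big)\ge\frac{1+Kq_t(a)}{2K}.$$
Set $X(\pi)=\mathbf 1\{\pi\in a\}(V_\pi-V_{\pi_0})/p(a)$, so that $|X|\le2K$. On good contexts $V_{\pi^*}\ge V_{\pi_0}$, so (3) gives $\mathbb EX(\pi^*)^2\le2K(5u+\epsilon)$. Lemma 3.1 with $\lambda=1/(4K)$ bounds the expected regret by $7u$. ∎

The factor $\sqrt K$ in two rounds cannot be removed, even at horizon one.

**Theorem 5.2.** There is a constant $c_0>0$ such that the following holds for all large $K$ and $N=\lfloor c_0K^5\rfloor$. For some class of at most $2K^4$ policies, every two-round whole-policy learner with $m=2$ has expected regret $\Omega(K^{3/2}/N)$ on some instance satisfying Assumption 2.1 with $\epsilon=0$.

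On the same instances, SPLICE has expected regret $O(K\log^5K/N)$.

*Proof.* Let $H=1$, and let baseline $i$ play action $i$. The state consists of a uniform $\gamma\in[K^2]$ and, for each $f\in[K^2]$, an independent uniform triple $(y_f^0,y_f^1,y_f^2)$ of distinct actions. For $f,g\in[K^2]$ and $b\in\{1,2\}$, the policy $\pi_{f,g,b}$ plays $y_f^b$ if $\gamma=g$, and plays $y_f^0$ otherwise.

Draw $(f^*,g^*,b^*)$ uniformly, and write $y^0,y^1,y^2$ for the triple of $f^*$. Put $\eta=1/(8K)$ and $\eta'=\eta/\sqrt K$. The context contains an unseen uniform $W\in(0,1)$. An action returns $1$ if $W$ is below its threshold, and $0$ otherwise.

Thresholds are $1/2$ on the triple and $0$ elsewhere, with one exception. When $\gamma=g^*$, the action $y^{b^*}$ has threshold $1/2+\eta+\eta'$, and $y^{3-b^*}$ has threshold $1/2+\eta$. The policy $\pi_{f^*,g^*,b^*}$ is optimal on every context.

Given the parameters and the submitted jobs, the observations of a round are independent. We bound their squared Hellinger distances, which are subadditive, and average over the parameters.

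*Round 1.* Compare the true data with null data in which the exception is dropped. They differ only when $\gamma=g^*$, which has probability $K^{-2}$.

With probability at least $1-2K^{-2}$, neither policy in a job has first index $f^*$. Their actions are then independent of the triple. So given $\gamma=g^*$, the job plays one action of the triple with probability $O(1/K)$, and two with probability $O(1/K^2)$. The squared Hellinger distances in these cases are $O(\eta^2)$ and $O(\eta)$. The average per job is
$$K^{-2}\,O(\eta^2/K+\eta/K^2)=O(K^{-5}).$$
Substituting null data in round 1 therefore changes the law of the whole experiment by $O(\sqrt{c_0})$ in total variation. After the substitution, $(g^*,b^*)$ is independent of $f^*$, the first-round data and the second-round jobs.

*Round 2.* Compare $b^*=1$ with $b^*=2$, given $f^*$ and $g^*$. Again only $\gamma=g^*$ matters.

With probability at least $1-2K^{-2}$, neither policy in a job has second index $g^*$. Each then plays either $y^0$ or an action independent of the triple. So the job plays one of $y^1,y^2$ with probability $O(1/K)$, and both with probability $O(1/K^2)$.

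In the first case, even if $y^0$ is also played, changing $b^*$ moves mass $\eta'$ between two outcomes of probability at least $\eta$. The squared Hellinger distance is thus $O(\eta'^2/\eta)$. In the second case it is $O(\eta')$. The average per job is
$$K^{-2}\,O\big(\eta'^2/(\eta K)+\eta'/K^2\big)=O(K^{-5}).$$

For small $c_0$, no test identifies $b^*$ with probability above $3/4$, even when told $f^*$ and $g^*$. Evaluating the output policy at a fresh state with $\gamma=g^*$ gives such a test. At that state the output therefore misses $y^{b^*}$ with probability at least $1/4$, and a miss costs at least $\eta'$ in expectation. The expected regret is at least $\eta'/(4K^2)=\Omega(K^{3/2}/N)$. ∎

We leave open the exact logarithmic factors, and whether the rate of SPLICE can be attained with a supervised learning oracle in place of enumeration.
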